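# Truthful, Fair and Fractionally Efficient Position Auctions: Two Groups, but Not Three

Claude

*Autonomous unpublished manuscript*

## Abstract

A sponsored search auction can be made envy-free up to one slot (EF1) between groups of advertisers by rearranging its ranking, but every group may then prefer some other outcome. We ask whether one auction can be truthful for each advertiser, EF1 between the groups, and fractionally Pareto optimal (fPO) for the groups. We assume throughout that each group has at least as many advertisers as there are slots.

When all groups share one click-through curve, such an auction exists in every market if and only if there are at most two groups. For two groups we give a deterministic polynomial-time mechanism. For three or more, the impossibility survives randomization and the removal of any fixed number of slots. For four or more, it also holds for deterministic mechanisms under ordinary Pareto optimality. With a common curve and any number of groups, truthfulness and fPO are compatible with a $1/3$-approximation of envy-freeness up to two slots. With group-specific curves, they are compatible with no positive approximation, even for two groups.

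## 1 Introduction

Advertising platforms often have reasons to balance the visibility of different classes of businesses, such as small and large firms. Birmpas et al. [2022] model this goal by treating each class as an agent in a fair division problem. A group values a set of slots by the best assignment of its members to those slots. Their mechanisms run a generalized second price (GSP) auction, redistribute the slots by round robin or envy-cycle elimination, and compensate the advertisers who move down.

Such a redistribution can waste value that no group wants to give up. Take click-through rates $(5,4,3,2)$, a group with values $(1,1,1,1)$, and a group with values $(1,\frac14,\frac14,\frac14)$. Round robin gives them $8$ and $4.5$. Giving the first slot to the second group and the rest to the first yields $9$ and $5$, and is also EF1.

A platform can avoid this waste by multiplying each group's bids by a group-specific factor before ranking. To be fair, however, the factors must depend on the bids. An advertiser who bids more may then lower its own group's factor and lose position. This difficulty is particular to the model, in which fairness is owed to groups while bids come from individuals. We ask: *can the factors be chosen so that the outcome is fair and truthful bidding is a dominant strategy?*

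**Original contributions.** We work with groups that each contain at least as many bidders as there are slots. For the standard model with a common click-through curve, we answer the question for every number of groups.

In Section 3 we give a deterministic polynomial-time mechanism for two groups that is truthful, EF1 and fPO. It is individually rational and never pays an advertiser. The closest earlier truthful EF1 auction [Barman et al., 2019] treats agents whose valuations are multiples of one public function. There, every complete allocation is Pareto optimal and a fair partition can be fixed in advance. Here, the set of efficient partitions depends on the private values.

In Section 4 we show that the three properties are incompatible for three or more groups, even with randomization and with any fixed number of removed slots. Any two of the properties are compatible. For four or more groups, ordinary Pareto optimality already rules out deterministic mechanisms. We then show that, once two slots may be removed, a constant-factor loss in fairness restores existence for every number of groups.

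In Section 5 we show that the common curve is essential. With group-specific curves, a truthful fPO mechanism cannot guarantee any positive fairness factor, even for two groups.

Related work and all proofs are in the supplementary material.

## 2 Preliminaries

We write $[x]=\{1,\dots,x\}$, $z^+=\max(z,0)$ and $z^-=(-z)^+$.

**Sponsored search framework.** A *market* consists of bidders $[n]$, a public partition into groups $I_1,\dots,I_k$, and $m$ slots with click-through rates (CTRs) $\alpha_1\ge\dots\ge\alpha_m>0$. Set $\alpha_l=0$ for $l>m$, and let $g(i)$ be the group of bidder $i$. As in Birmpas et al. [2022], we assume $|I_w|\ge m$ for every $w$. Values and bids are positive reals, and utilities are quasi-linear. A group quality factor would only rescale that group's values, so we omit it.

An *outcome* is a ranking $\nu:[n]\to[n]$. It gives bidder $i$ the CTR $x_i=\alpha_{\nu(i)}$. Group $w$ receives the positions $J_w=\nu(I_w)$ and the value $V_w=\sum_{i\in I_w}b_ix_i$.

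**Fairness and efficiency.** Let $b_{w,1}\ge b_{w,2}\ge\cdots$ be the bids of group $w$, padded with zeros. For a set of positions $J$, let $J[j]$ be its $j$-th best element, and let $J^{-c}$ be $J$ without its $c$ best elements. Group $w$ values $J$ at
$$\mathrm{Alg}_w(J)=\sum_j b_{w,j}\,\alpha_{J[j]}.$$

**Definition 1.** A lottery over outcomes is *$\rho$-EF$c$* if $\mathbb E[V_w]\ge\rho\,\mathbb E[\mathrm{Alg}_w(J_u^{-c})]$ for all groups $w,u$. We omit $\rho$ when it equals $1$.

**Definition 2.** An outcome is *Pareto optimal* (PO) if no outcome gives every group at least as much value and some group more. A lottery is *fractionally Pareto optimal* (fPO) if no lottery does so in expectation.

A single outcome counts as a lottery, and a mechanism has a property if its output has it at every bid profile. A deterministic EF1 outcome satisfies the group $\beta$-EF1 requirement of Birmpas et al. for every $\beta\le1$.

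Positive *multipliers* $\gamma_1,\dots,\gamma_k$ give bidder $i$ the *score* $s_i=\gamma_{g(i)}b_i$. An outcome is *$\gamma$-sorted* if $s_i>s_j$ implies $x_i\ge x_j$. The following fact is standard.

**Lemma 1.** *A lottery is fPO if and only if there is one vector $\gamma>0$ for which all outcomes in its support are $\gamma$-sorted.*

**Truthfulness.** A mechanism is *truthful* if bidding one's value maximizes expected utility, whatever the other bids are. By Myerson [1981], an allocation rule has truthful payments if and only if it is *monotone*: each bidder's expected CTR is nondecreasing in its own bid. One may then charge $b_ix_i(b)-\int_0^{b_i}x_i(z,b_{-i})\,dz$, which lies in $[0,b_ix_i(b)]$.

VCG is truthful and fPO. Round robin in a fixed group order is monotone and EF1. The remaining pair of properties is compatible too. We record this only to show that incentives cause our impossibility results, and its proof adapts known price arguments.

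**Proposition 1.** *Every bid profile has an EF1 and fPO outcome, for any number of groups and even if each group has its own CTR curve.*

## 3 Truthful Group Fairness with Two Groups

Call the groups $h$ and $\ell$. The mechanism starts from the GSP ranking and boosts one group until a certificate of fairness holds.

**Preliminary definitions.** A *boost* is a pair $\tau=(t,r)$ with $t>0$ and $r\in\{-n+\frac12,-n+\frac32,\dots,n-\frac12\}$. It gives the *key* $(tb_i,\,i+r)$ to bidder $i\in I_h$, and the key $(b_i,\,i)$ to bidder $i\in I_\ell$. Boosts and keys are ordered lexicographically, and bidders are ranked by decreasing key. The second coordinate lets tied bidders pass one another one position at a time.

Put $a_j=tb_{h,j}$ and $e_j=b_{\ell,j}$. Let $x_j$ and $y_j$ be the $j$-th best CTRs held by $h$ and $\ell$, padded with zeros. Define
$$\Phi_h=\sum_{j\ge1}\Big[a_j(x_j-y_{j+1})^+-e_{j+1}(x_j-y_{j+1})^-\Big],$$
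$$\Phi_\ell=\sum_{j\ge1}\Big[e_j(y_j-x_{j+1})^+-a_{j+1}(y_j-x_{j+1})^-\Big].$$
A boost is *safe* if $\Phi_h\ge0$ and $\Phi_\ell\ge0$.

The quantity $\Phi_h$ differs from the EF1 margin of group $h$ in one respect: it measures a shortfall using the *other* group's score. As a result it never decreases when a member of $h$ bids more, although the true margin may.

**Boosted ranking mechanism.** The safe boosts form a nonempty interval. If $\tau_0=(1,\frac12)$ is safe, select it. Otherwise select the endpoint of the interval nearest to $\tau_0$. Rank by the selected boost and charge Myerson's payments.

**Theorem 1.** *In every market with two groups and a common CTR curve, the boosted ranking mechanism is well defined, truthful, EF1 and fPO. Its outcome and payments can be computed in polynomial time.*

## 4 Three or More Groups

A third group makes the requirements incompatible.

**Theorem 2.** *For all integers $k\ge3$ and $c\ge1$, there is a market with $k$ groups and a common CTR curve in which no mechanism, deterministic or randomized, is truthful, EF$c$ and fPO.*

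The curve in the proof has two drops. Each leaves a fixed number of bidders on its wrong side, so the groups effectively divide two chores. We lower bids one at a time and track one ratio of multipliers.

A ladder of geometrically spaced bids makes truthfulness a speed limit: in one step, the ratio can grow only by a bounded factor. Using few steps, we create a wide interval of ratios that fairness forbids, while the ratio is still too small to lie beyond it. The ratio can never cross this interval, yet at the final profile all fair outcomes lie beyond it.

With a fourth group, the forbidden interval can be present from the start. This makes the argument robust enough for the weaker efficiency notion.

**Theorem 3.** *For all integers $k\ge4$ and $c\ge1$, there is a market with $k$ groups and a common CTR curve in which no deterministic mechanism is truthful, EF$c$ and PO.*

A multiplicative loss in fairness restores existence, and the loss need not grow with $k$.

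**Theorem 4.** *In every market with a common CTR curve, and for every integer $c\ge2$, there is a deterministic mechanism that is truthful, fPO and $\frac{c-1}{2c-1}$-EF$c$.*

In particular, $\frac13$-EF2 is attainable. The multipliers equalize the groups' total score-weighted clicks, after capping the contribution of each bidder. This is an existence result, and we claim no running-time bound.

## 5 Group-Specific Click-Through Rates

Birmpas et al. [2022] allow each group $w$ its own nonincreasing curve $(\alpha_{l,w})_l$, which is then used in $V_w$ and $\mathrm{Alg}_w$. In that model, transferring the first slot can shift many bidders of both groups at once. Truthfulness can then prevent the transfer along an arbitrarily long sequence of bid changes.

**Theorem 5.** *For every $\rho\in(0,1]$ and integer $c\ge1$, there is a market with two groups and group-specific CTR curves in which no mechanism, deterministic or randomized, is truthful, $\rho$-EF$c$ and fPO.*

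## 6 Discussion and Future Works

With a common curve, two groups are exactly the limit for truthful, EF1 and fPO auctions. We leave open the case of three groups under ordinary PO. We also do not know the best factor in Theorem 4, or whether a positive factor independent of $k$ is possible for $c=1$. The markets in Theorems 2 and 3 are large and have widely spread bids, so restricted domains may behave better.

Our efficiency guarantee is Pareto optimality among groups. It cannot be supplemented by a worst-case bound on total welfare for deterministic outcomes, even without incentives. Take CTRs $(1,\eta,\eta,\eta)$, bids $(1,1,1,1)$ for $\ell$, and bids $\eta\cdot(1,\frac12,\frac12,\frac12)$ for $h$. A $\gamma$-sorted outcome that denies $h$ the first slot gives it at most one slot and violates EF1. Every EF1 and fPO outcome therefore has welfare $O(\eta)$, while the optimum exceeds $1$.

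---

# Supplementary Material

## A Related Works

The model is that of Birmpas et al. [2022], who bound welfare at equilibria of GSP-based mechanisms. Envy between groups with assignment valuations was studied earlier by Benabbou et al. [2019]. Barman et al. [2019] give a truthful EF1 auction for agents with proportional additive valuations. Without payments, truthfulness and EF1 are incompatible for deterministic mechanisms that allocate all goods to two additive agents [Amanatidis et al., 2017]. Jia et al. [2024] and Fallah et al. [2024] study auctions with other group constraints, namely bounded welfare differences and minimum allocation shares.

Without incentives, EF1 is compatible with PO for additive goods [Caragiannis et al., 2019], and with fPO [Barman et al., 2018]. It can be incompatible with PO for submodular valuations [Mackenzie and Suzuki, 2026]. Cookson et al. [2026] obtain EF1 and fPO among balanced allocations. Proposition 1 combines the price form of EF1 from Barman et al. [2018] with an interlacing of prices that, to our knowledge, is due to Cookson et al.

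Sweeping the welfare weight of one of two agents through single exchanges, as in Theorem 1, appears in Shoshan et al. [2023]. What we add is a stopping certificate under which the sweep is monotone for every individual bidder.

Bogomolnaia et al. [2019] show that efficient envy-free divisions of bads admit no continuous selection. The forbidden intervals in Theorems 2 and 3 are inspired by their result. Truthful rules need not be continuous, and our ladder supplies a quantitative substitute for continuity.

The cap in Theorem 4 is modeled on the spending restriction of Cole and Gkatzelis [2015]. The limiting factor $1/2$ parallels the envy bounds for Nash welfare of Tröbst and Vazirani [2024] and Garg et al. [2025]. The lattice comparison in Theorem 5 is a standard argument of Topkis [1978].

## B Omitted Proofs

### Proof of Lemma 1

The expected value vectors of lotteries form a polytope. A point of a polytope is Pareto optimal exactly when it maximizes a linear function with strictly positive coefficients $\gamma$. By the rearrangement inequality, the outcomes maximizing $\sum_w\gamma_wV_w=\sum_is_ix_i$ are the $\gamma$-sorted ones. ∎

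The first two sentences also apply to group-specific curves.

### Proof of Proposition 1

Assume first that bids are distinct and curves are strictly decreasing. For $\gamma>0$, consider the assignment market in which $i\in I_w$ values slot $l$ at $\gamma_wb_i\alpha_{l,w}$. Let $P$ be its minimal Walrasian prices. The price of a slot is the gain in optimal welfare from duplicating it [Leonard, 1983], so $P$ is continuous in $\gamma$.

Let $d_w(z)$ be the price of a favorite option of a hypothetical bidder with values $(z\alpha_{l,w})_l$. The option of taking no slot has price $0$. The favorite is unique for all but finitely many $z$. A strictly larger $z$ chooses a weakly higher CTR, and hence a weakly higher price. Define
$$f_w(\gamma)=\sum_{j\le|I_w|}\int_0^1 d_w\big(\gamma_w((1-z)b_{w,j}+zb_{w,j+1})\big)\,dz .$$
This function is continuous by dominated convergence. In any optimal outcome, its $j$-th term lies between the prices of the group's $j$-th and $(j+1)$-th positions. Hence $P(J_w^{-1})\le f_w\le P(J_w)$.

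Choose $\Lambda$ so large that a group with multiplier $1$ gets no slot when another group has multiplier $\Lambda$. Let $\bar f$ be the mean of the $f_w$. By Brouwer's theorem, the map $\gamma_w\mapsto\gamma_w+\bar f-f_w$, clipped to $[1,\Lambda]^k$, has a fixed point. If the $f_w$ differed there, some group would have $f_w>\bar f\ge0$ and multiplier $1$, while another would have multiplier $\Lambda$. This contradicts $f_w\le P(J_w)=0$.

Thus $P(J_u^{-1})\le P(J_w)$ for all $u,w$. Each bidder holds a favorite option, so
$$\gamma_wV_w-P(J_w)\ge\gamma_w\mathrm{Alg}_w(J_u^{-1})-P(J_u^{-1}).$$
This gives EF1. For general instances, perturb and pass to a subsequence on which the outcome is constant and $\gamma$ converges in $[1,\Lambda]^k$. ∎

### Proof of Theorem 1

**Safe boosts are fair and efficient.** The ranking is $(t,1)$-sorted, and hence fPO. If $y_{j+1}>x_j$, then $e_{j+1}\ge a_j$. Therefore
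$$t\big(V_h-\mathrm{Alg}_h(J_\ell^{-1})\big)=\sum_ja_j(x_j-y_{j+1})\ge\Phi_h .$$
The same argument applies to $\ell$.

**Comparison.** Suppose all keys in $h$ weakly increase and the keys in $\ell$ stay fixed. Then every $a_j$ and $x_j$ weakly increases, and every $y_j$ weakly decreases. Term by term, $\Phi_h$ weakly increases and $\Phi_\ell$ weakly decreases. In particular, the safe boosts form an interval.

**Existence.** Let $\tau=(t,r)$, and let $\tau'$ be either $\tau$ or $(t,r+1)$. From $\tau$ to $\tau'$, each bidder of $h$ rises by at most one position and each bidder of $\ell$ falls by at most one. Hence $x_j\ge x'_{j+1}$ and $y'_j\ge y_{j+1}$. So $d_j:=x_j-y_{j+1}$ is at least $d'_j:=x'_{j+1}-y'_j$, and
$$\Phi_h(\tau)+\Phi_\ell(\tau')=\sum_j\big[a_jd_j^+-a_{j+1}(d'_j)^+\big]+\sum_j\big[e_j(d'_j)^--e_{j+1}d_j^-\big]\ge0.\tag{1}$$

Suppose $\Phi_h(\tau_0)<0$. The other case is symmetric. For large $t$, group $h$ holds all slots and $\Phi_h\ge0$. Let $t^*\ge1$ be the infimum of the first coordinates of boosts with $\Phi_h\ge0$. The ranking just above $t^*$ is the one at $(t^*,n-\frac12)$, so $\Phi_h\ge0$ at that boost by continuity. There is thus a least boost $\tau^*=(t^*,r^*)$ with $\Phi_h\ge0$.

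If $r^*>-n+\frac12$, apply (1) to $(t^*,r^*-1)$ and $\tau^*$. Otherwise the ranking at $\tau^*$ is the one just below $t^*$, so $\Phi_h(\tau^*)=0$, and we apply (1) with $\tau=\tau'=\tau^*$. In both cases $\Phi_\ell(\tau^*)\ge0$, so $\tau^*$ is the required endpoint.

**Monotonicity.** Let $i\in I_h$ multiply its bid by $\lambda>1$, changing $b$ to $b'$. Let $\tau$ and $\tau'$ be the selected boosts, and write $\lambda(t,r)=(\lambda t,r)$. We claim that $\lambda\tau'\ge\tau$. Suppose instead that $\lambda\tau'<\tau$.

- At $(b,\lambda\tau')$, each key of $h$ lies between its keys at $(b',\tau')$ and $(b,\tau)$. By comparison, $\lambda\tau'$ is safe for $b$. It is smaller than the selected boost, so $\tau\le\tau_0$.
- At $(b',\tau/\lambda)$, the keys lie between the same bounds. So $\tau/\lambda$ is safe for $b'$. It is larger than the selected boost, so $\tau'\ge\tau_0$.

These give $\tau_0\le\tau'<\tau\le\tau_0$, a contradiction. Hence the key of $i$ weakly increases while the keys of $\ell$ stay fixed. Its rank within $h$ also weakly improves, so its position does.

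Dividing all first coordinates by $t$ and subtracting $r$ from all second coordinates exchanges the roles of the groups and preserves the signs of $\Phi_h,\Phi_\ell$. So the same proof covers $i\in I_\ell$.

**Computation.** List the $O(n^3)$ boosts whose first coordinate is $1$ or $b_j/b_i$ with $i\in I_h$, $j\in I_\ell$. The outcome is found by scanning this list from $\tau_0$ until the violated certificate becomes nonnegative.

As one bid $z$ varies, the orders of the bids and of the listed ratios change at polynomially many points. Between these points, each listed certificate is affine in $z$ or in $1/z$. The bidder's CTR is thus a step function with polynomially many computable breakpoints, which gives the payment. ∎

### Proof of Theorem 2

**The market.** Set
$$\varepsilon=2^{-k},\quad D=20kc,\quad B=D+c,\quad C=2^{kB+2},\quad R=C^{k^2B+1},\quad H=2^L=CR^2 .$$
Put $N=L+B$ and $m=2kN$, and let $M$ be sufficiently large in terms of all these numbers. The CTRs are strictly decreasing:
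$$\alpha_l=M^{-1}\,\mathbb 1[l\le kN-D]+\mathbb 1[l\le 2kN-D]+M^{-2}(m+1-l).$$

Each group has $N$ bidders in *tier P*, $N$ bidders in *tier Q*, and $m$ *fillers*. A tier-P bidder bids $M$ times its *weight*, a tier-Q bidder bids its weight, and a filler bids $1/M$. In each tier, a group has a *head* of $L$ bidders and a *body* of $B$ bidders. The initial weights are:

| Group | P head | P body | Q head | Q body |
|---|---|---|---|---|
| $1$ | all $H$ | $D$ of weight $R$, $c$ of weight $\varepsilon$ | $2,4,\dots,H$ | all $1$ |
| $2,\dots,k-1$ | all $H$ | all $1$ | all $H$ | all $1$ |
| $k$ | $2,4,\dots,H$ | all $1$ | all $H$ | $D$ of weight $R$, $c$ of weight $\varepsilon$ |

Suppose a mechanism has all three properties, and fix multipliers from Lemma 1 at each profile. We may assume that $\gamma_k\le\gamma_1$ at the initial profile. Otherwise, run the argument below with the tiers exchanged and the order of the groups reversed, which leaves the table unchanged.

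A *step* halves one Q-body weight of a group other than $1$, never going below $\varepsilon$. We consider only profiles reachable by steps, and normalize $\gamma_1=1$. We call the Q-head bidders of group $1$ the *rungs*.

**The envy inequality.** The *deficits* of a set of positions $J$ are
$$p(J)=N-|J\cap[kN-D]|,\qquad q(J)=2N-|J\cap[2kN-D]| .$$
Write $p_w=p(J_w)$ and $q_w=q(J_w)$, so that $\sum_wp_w=\sum_wq_w=D$.

Let $\varphi_w(p)$ be the sum of the $p$ smallest tier-P weights of group $w$. Let $\psi_w(q)$ be the sum of its $q$ smallest non-filler bids. Both vanish at nonpositive arguments. Splitting $\alpha$ into its three terms gives
$$\mathrm{Alg}_w(J)=A_w-\varphi_w(p(J))-\psi_w(q(J))+O(1/M),$$
where $A_w$ does not depend on $J$. Removing $c$ positions raises each deficit by at most $c$. So EF$c$ implies
$$\mathbb E[\varphi_w(p_w)+\psi_w(q_w)]\le\mathbb E[\varphi_w(p_u+c)+\psi_w(q_u+c)]+1.\tag{2}$$

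**Claim 1.** *No group $u$ has $p_u\le0$ and $q_u\le0$ with probability one.*

Some $w$ has $\mathbb E p_w\ge D/k=20c$, and $\varphi_w(p)\ge p-c$. For such a group $u$, (2) would give $19c\le2c+1$.

**Claim 2.** *Any two multipliers are within a factor $R/\varepsilon$.*

Let $u$ have the largest multiplier, and suppose $\gamma_w<\varepsilon\gamma_u/R$. Every tier-P bidder of $u$ then outranks the P body of $w$, all of tier Q, and all fillers. So $p_u\le0$. Every non-filler of $u$ outranks the Q body of $w$ and all fillers, so $q_u\le0$. This contradicts Claim 1.

By Claim 2 and the choice of $M$, tier P fills the first $kN$ positions and tier Q fills the next $kN$. Thus $p_w$ and $q_w$ count the members of $w$ among the last $D$ bidders of each tier. A bidder who outranks a whole body of its tier is not among them. Also, since $H>R^2/\varepsilon$, every Q-head bidder outside group $1$ outranks every Q-body bidder.

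Put $t=\max\{1/\varepsilon,\gamma_2,\dots,\gamma_k\}$.

**Claim 3.** *If $t>1/\varepsilon$, then $\gamma_w=t$ and $q_w=0$ for every $w\ne1$. If $t<R$, then $p_1\le c$.*

If $\gamma_w=t>1/\varepsilon$, every tier-Q bidder of $w$ outranks the Q body of group $1$, so $q_w=0$. If some $u\ne1$ had $\gamma_u<t$, every tier-P bidder of $w$ would outrank the P body of $u$. Then $p_w=0$ too, contradicting Claim 1. If $t<R$, all but $c$ tier-P bidders of group $1$ outrank the P body of group $2$.

**Claim 4.** *If $t\le R$, then the value $t'$ after one step satisfies $t'\le Ct$.*

Let bidder $i$ lower its weight from $z$ to $z/2$, and suppose $t'>Ct$. Its old score is at most $tz$. By Claim 3, its new score is $t'z/2>2^{kB+1}tz$. Since $1\le tz$ and $2^{kB+1}tz\le H$, at least $kB$ rungs lie strictly between $tz$ and $2^{kB+1}tz$. Bidder $i$ overtakes all of them.

The only bidders that can overtake $i$ are the other Q-body bidders, and there are $kB-1$ of those. So $i$ has a strictly better slot in every new outcome than in every old one. This contradicts monotonicity.

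Call a group *lowered* if all its Q-body weights equal $\varepsilon$.

**Claim 5.** *If groups $2,\dots,k-1$ are lowered and $t<R$, then $t=1/\varepsilon$ and group $k$ is not lowered.*

We have $p_1\le c$ and $q_1\le D$. For a lowered group $w\neq1$, (2) with $u=1$ gives
$$\mathbb E p_w\le2c+\varepsilon B+1\le14c,$$
using $\varepsilon\le1/(2k)$. On the other hand, $\sum_{w\ne1}p_w\ge D-c>20(k-1)c$. Hence $\mathbb E p_k>20c$, and group $k$ is not lowered.

If $t>1/\varepsilon$, then $q_2=0$ by Claim 3. Now (2) with $w=k$ and $u=2$ gives $\mathbb E p_k\le\mathbb E p_2+c+\varepsilon c+1\le17c$, a contradiction.

**The contradiction.** Initially $\gamma_k\le1$, so $t=1/\varepsilon$ by Claim 3. Lower groups $2,\dots,k-1$, which takes at most $k^2B$ steps. By Claim 4 we have $t\le C^{k^2B}/\varepsilon<R$ throughout. At the end, Claim 5 gives $t=1/\varepsilon$.

Now lower group $k$. After each step, Claim 4 gives $t\le C/\varepsilon<R$, and Claim 5 then gives $t=1/\varepsilon$ again. After the last step, group $k$ is lowered and $t<R$. This contradicts Claim 5. ∎

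### Proof of Theorem 3

**The market.** We keep the tiers and fillers of the previous proof, with new parameters
$$\varepsilon=2^{-k},\qquad\theta=2/\varepsilon^2,\qquad R=512\,\theta^3,\qquad H=2^L=R^4 .$$
First fix a large $M$, and then let $D\to\infty$. Put $K=\lceil D^{2/3}\rceil$, $B=2D$ and $G=2kB$. We make the following changes.

- Each head bidder is replaced by $G$ copies.
- Each body initially consists of $B$ equal weights. The (P, Q) weights are $(R,1)$ for group $1$, $(1,\varepsilon)$ for group $2$, $(\varepsilon,1)$ for group $k-1$, $(1,R)$ for group $k$, and $(1,1)$ for all others.
- In each tier, each group gets $3K$ extra bidders at every power of two in $[\varepsilon^2/2,2R]$. We call them *gauges*. Their weights never change.

Let $N$ be the resulting number of bidders per group and tier, and let $m=2kN=\Theta(D)$. Replace the last term of $\alpha_l$ by $M^{-2}(m+1-l)/m$.

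For $w\ne1$, let $a_w\in\{\varepsilon,1\}$ be its P-body weight. A step halves a Q-body weight of $w$, never going below $\varepsilon a_w$. The group is *lowered* when all these weights equal $\varepsilon a_w$. Group $2$ is lowered from the start.

Write $\mathrm{err}$ for a term of size $o(D)+O(D/M)$, where the last constant depends only on $k$. The computation behind (2) gives
$$\varphi_w(p_w)\le\varphi_w(p_u)+\psi_w(q_u)+\mathrm{err}.\tag{3}$$

**PO outcomes are nearly sorted.** In a PO outcome, we may assume that each group appears in decreasing order of bids, by reordering the bidders without slots. A *class* consists of the bidders with a given group and bid. A bidder is *typical* if at least $K$ classmates precede it and at least $K$ follow it. There are boundedly many classes, so only $o(D)$ bidders are atypical.

We claim that there are multipliers such that
$$s_j\le2s_i\quad\text{whenever $i,j$ are typical, $i$ holds a slot, and $i$ precedes $j$.}\tag{4}$$
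Within a group this is automatic. Across groups, it is a system of difference constraints on $\log\gamma$. If the system is infeasible, there is a simple cycle of groups with such pairs $(i_r,j_r)$, where $g(j_r)=g(i_{r+1})$ and $\prod_rb_{j_r}>\prod_r2b_{i_r}$. We can then choose amounts $z_r$, bounded between positive constants, with $b_{j_r}z_r\ge2b_{i_{r+1}}z_{r+1}$ around the cycle.

For each $r$, pair $\lfloor K/2\rfloor$ classmates preceding $i_r$ with as many classmates following $j_r$. Each group supplies two such sets, so all the sets can be chosen disjoint. Swapping one pair transfers $O(1)$ CTR. Swapping all pairs for one $r$ transfers $\Omega(K^2/D)$, which tends to infinity. For a large constant $Z$, we can therefore transfer $Zz_r+O(1)$ for each $r$. Every group on the cycle gains, contradicting PO. This proves (4).

**Structure of the outcome.** Suppose a mechanism exists. Fix multipliers satisfying (4) at each profile, with $\gamma_1=1$. By the same symmetry as before, assume $\gamma_k\le1$ initially.

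No group has both deficits at most $o(D)$. Indeed, some $w$ has $p_w\ge D/k$, so $\varphi_w(p_w)\ge\varepsilon D/k-o(D)$, and (3) would fail.

Next, any two multipliers are within a factor $\theta R$. Otherwise let $u$ have the largest multiplier and $w$ the smallest. In each tier, the non-gauge bidders of $u$ have more than twice the score of the body of $w$ and of all lower tiers, including fillers. By (4), both deficits of $u$ are then at most $o(D)$.

For large $M$, (4) now separates the tiers up to $o(D)$ bidders. So all deficits lie in $[-o(D),D+o(D)]$. In this range, $\varphi_w(p)=a_wp+o(D)$ for $w\ne1$.

Put $t=\max\{\theta,\gamma_2,\dots,\gamma_k\}$. The comparisons of Claim 3, each now with a margin of a factor two, give:

1. If $w\ne1$ and $\gamma_w>\theta$, then $q_w\le o(D)$.
2. If $t>\theta$, then $\gamma_u\ge t/\theta$ for all $u\ne1$. Otherwise the group attaining $t$ would have both deficits at most $o(D)$.
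3. If $t<R/2$, then $p_1\le o(D)$.

**One step.** We show that $t\le\theta^2$ implies $t'\le128\,\theta^3$. Suppose not, and let $i\in I_w$ be the bidder whose weight falls from $z$ to $z/2$. By item 2, $\gamma'_w>128t$.

Let $A$ count all tier-P bidders and all Q-head bidders outside group $1$. Their old scores exceed $4tz$. Let $\kappa$ be the number of rung weights above $4tz$.

Before the step, $i$ follows a typical groupmate of weight $2z$, which exists because of the gauges. That groupmate has score at most $2tz$. By (4), the position of $i$ is at least $A+G\kappa-o(D)$. This bound also holds if $i$ has no slot.

After the step, $i$ precedes a typical groupmate of weight $z/4$, whose score exceeds $32tz$. By (4), every typical slot holder ahead of $i$ has score above $16tz$. Some rung weight lies in $(4tz,16tz]$. So the number of slot holders ahead of $i$ is at most
$$A+G(\kappa-1)+kB+o(D)=A+G\kappa-kB+o(D).$$
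Bidder $i$ has gained CTR by lowering its bid, a contradiction.

**The contradiction.** Suppose $t<R/2$. By item 3 and (3) with $u=1$, every lowered group has $p_w\le\varepsilon D+\mathrm{err}$. This bound cannot hold for all $w\ne1$, because $\sum_wp_w=D$ and $k\varepsilon\le\frac12$. So not all of these groups are lowered.

If in addition $t>\theta^2$, then items 1 and 2 give $q_2\le o(D)$. Now (3) with $u=2$ gives $p_w\le p_2+\mathrm{err}\le\varepsilon D+\mathrm{err}$ for every $w\ne1$, which we have just excluded. Hence $t<R/2$ implies $t\le\theta^2$.

Initially $t=\theta$, by item 2. Since $128\,\theta^3<R/2$, induction gives $t\le\theta^2$ after every step. Lowering all of the groups $2,\dots,k$ yields the contradiction. ∎

### Proof of Theorem 4

Fix $\eta\in(0,1)$. We first construct a rule on profiles with distinct bids that is monotone, fPO and $\frac{c-1-\eta}{2c-1-\eta}$-EF$c$. It ranks by score and breaks ties by index.

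If $m\le ck$, put $\gamma_w=1/b_{w,\min(c,m)}$. No group gets more than $c$ slots, so EF$c$ holds. Raising a bid weakly improves that bidder's score and its rank within its group, and leaves the other groups' scores unchanged. So the rule is monotone. Assume from now on that $m>ck$.

**The multipliers.** Let $\omega(z)=z$ for $z\le1$, and $\omega(z)=1+\eta(1-1/z)$ for $z>1$. This function is strictly increasing and satisfies $\omega(z)\le\min(z,1+\eta)$. Put $F(z)=\int_0^z\omega(y)\,dy/y$, and choose any $\gamma>0$ minimizing
$$\max_\nu\sum_iF(s_i\alpha_{\nu(i)})-c\sum_w\log\gamma_w .$$
To see that a minimizer exists, evaluate the sum at one outcome giving each group at least $c$ slots. Since $F(z)\sim(1+\eta)\log z$, the resulting lower bound tends to infinity when any $\gamma_w$ tends to $0$ or $\infty$.

The function $F(sx)$ has strictly increasing differences in $(s,x)$, so the inner maximizers are the $\gamma$-sorted outcomes. At a minimum of a maximum of finitely many continuously differentiable functions, zero lies in the convex hull of the active gradients. Differentiating in $\log\gamma$ therefore gives a lottery over $\gamma$-sorted outcomes with
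$$\mathbb E\sum_{i\in I_w}\omega(s_ix_i)=c\qquad\text{for every }w.\tag{5}$$

**Fairness.** Let $s_{w,j}$ and $x_{w,j}$ be the score and CTR of the $j$-th highest bidder of $w$, and put $e_{w,j}=s_{w,j}x_{w,j}$. Scores within a group are distinct. So any two $\gamma$-sorted outcomes $\nu,\nu'$ satisfy $e_{w,j}(\nu)\ge e_{w,j+1}(\nu')$.

Compare our outcome $\nu$ with the lottery in (5). If $e_{w,c+1}(\nu)>1$, the first $c$ terms in (5) would always exceed $1$, which is impossible. Thus $\omega(e_{w,j}(\nu))=e_{w,j}(\nu)$ for $j>c$, and the comparison yields
$$\sum_{j>c}e_{w,j}(\nu)\le c,\qquad\gamma_wV_w=\sum_je_{w,j}(\nu)\ge c-1-\eta .$$
Since $\nu$ is sorted, $s_{w,j}x_{u,j+c}\le\max(e_{w,j},e_{u,j+c})$. Summing over $j$,
$$\gamma_w\mathrm{Alg}_w(J_u^{-c})\le\gamma_wV_w+c\le\frac{2c-1-\eta}{c-1-\eta}\,\gamma_wV_w .$$

**Monotonicity.** Let $i$ raise its bid, and mark the new quantities with primes. Put $r_j=s'_j/s_j$ and $r^*=\max_jr_j$. It suffices to show that $r_i=r^*$, since then nobody overtakes $i$.

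Suppose $r_i<r^*$. The groupmates of $i$ have still smaller ratios. So $U=\{j:r_j=r^*\}$ is a union of groups other than $g(i)$.

*Case $r^*>1$.* Any outsider whose score was at most that of a member of $U$ now has a strictly smaller score than that member. So for each $j$, the $j$-th ranked member of $U$ gets at least as much CTR in every new sorted outcome as in every old one. Its score is also strictly higher. The sum of the left sides of (5) over the groups in $U$ strictly increases, a contradiction.

*Case $r^*\le1$.* Let $s_{(l)}$ be the $l$-th largest score, so that $s'_{(l)}\le s_{(l)}$. Summing (5) over all groups gives
$$\sum_l\omega(s'_{(l)}\alpha_l)=kc=\sum_l\omega(s_{(l)}\alpha_l).$$
Hence $s'_{(l)}=s_{(l)}$ for $l\le m$. By (5), some new sorted outcome gives a slot to a member of $g(i)$, and all members of $g(i)$ have $r_j<1$. The old scores of its $m$ slot holders then sum to more than $\sum_{l\le m}s_{(l)}$, which is impossible.

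**Arbitrary bids.** For each integer $T\ge2$, apply the rule with $\eta=1/T$ to the bids $b_i(1+\eta)^i$. These are distinct for large $T$. Fix one free ultrafilter on the positive integers, and output the limiting ranking along it.

Monotonicity compares only two profiles, so it passes to the limit. So do the fairness inequalities. Finally, a given ranking is $\gamma$-sorted for some $\gamma$ exactly when a system of difference constraints has no negative cycle. This is a closed condition on positive bids, so fPO passes to the limit too. ∎

### Proof of Theorem 5

**The market.** Choose $K\ge8$ with $\rho K>c+1$, and an integer $N$ with $\rho(N-c)/8>(c+1)K+2$. There are $m=N+c+2$ slots, with these CTRs:

| | slot $1$ | block $U$ ($c$ slots) | slot $c+2$ | block $W$ ($N$ slots) |
|---|---|---|---|---|
| $h$ | $K$ | $K$ | $2$ | $1/8$ |
| $\ell$ | $3K$ | $K$ | $1$ | $1$ |

Let $y_0\le1/N$ be a power of two. Group $h$ has $c+1$ *leaders*, and $m$ other bidders who bid $1$. Group $\ell$ has $c$ bidders who bid $1$, then $N+1-c$ *followers*, and $m$ bidders who bid $y_0/2$.

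Leaders and followers start at bid $1$. In each round, double the leaders' bids one at a time from first to last, and then halve the followers' bids one at a time from last to first. Stop when all followers bid $y_0$. If $T$ is the lowest leader bid and $y$ is the lowest follower bid, then $Ty\in\{1,2\}$ throughout.

**Two adjacent efficient outcomes.** Let $\nu^+$ and $\nu^-$ give $U$ and slot $c+2$ to $h$, and $W$ to $\ell$. Slot $1$ goes to $h$ in $\nu^+$ and to $\ell$ in $\nu^-$. Each group fills its slots in bid order.

At any profile on the path, use the multipliers $\gamma_h=z/T$ and $\gamma_\ell=1$, where
$$z=\frac{3K-1+y}{K-2+2/T}\in[2,4].$$
Price slot $1$ and each slot of $U$ at $3K-1+y$, slot $c+2$ at $2z/T$, and each slot of $W$ at $y$. Note that $z/(8T)<y<2z/T$.

- A bidder of $h$ has a score $s\ge z/T$. Its surplus is $2(s-z/T)$ in slot $c+2$, and strictly less in $W$. In slot $1$ or $U$, its surplus is $2(s-z/T)+(s-z)(K-2)$.
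- A bidder of $\ell$ has a score $s\le1$. Its surplus is $s-y$ in $W$, and strictly less in $U$ and in slot $c+2$. In slot $1$, its surplus is $s-y-(3K-1)(1-s)$.

Both $\nu^+$ and $\nu^-$ give every bidder a favorite option, where no slot has surplus zero. Hence both maximize $\gamma_hV_h+V_\ell$. Every maximizer must also give everyone a favorite option, so it divides the slots between the groups in one of these two ways.

Now multiply the $j$-th bid of each group by $(1-\eta)^j$, and the CTRs of slot $l$ by $(1-\eta)^l$, for a small $\eta>0$. The curves become strictly decreasing, and each bidder has a fixed strict rank in its group along the path. The weighted welfare difference between $\nu^+$ and $\nu^-$ has nonzero slope in $\gamma_h$. So at each of the finitely many profiles, there is still a multiplier at which exactly $\nu^+$ and $\nu^-$ are optimal.

**All efficient lotteries.** Encode a division by the numbers $n_l=|J_h\cap[l]|$ for $l\le m$. These vectors are closed under coordinatewise maximum and minimum. Let $S_w(j)$ be the sum of the $j$ highest bids of $w$. With multiplier $\gamma$ for $h$, weighted welfare is
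$$Y_\gamma(n)=\sum_l\big[\gamma(\alpha_{l,h}-\alpha_{l+1,h})S_h(n_l)+(\alpha_{l,\ell}-\alpha_{l+1,\ell})S_\ell(l-n_l)\big].$$
If $n$ is optimal for $\gamma$ and $n'$ is optimal for $\gamma'<\gamma$, then $n\ge n'$. Otherwise
$$Y_\gamma(n\vee n')-Y_\gamma(n)=Y_\gamma(n')-Y_\gamma(n\wedge n')>Y_{\gamma'}(n')-Y_{\gamma'}(n\wedge n')\ge0 .$$
Every fPO lottery is therefore supported on outcomes $\ge\nu^+$, or on outcomes $\le\nu^-$, or on $\{\nu^+,\nu^-\}$.

**The contradiction.** Suppose a mechanism has all three properties, and let $\lambda$ be its probability of an outcome $\ge\nu^+$. Each leader gets strictly more CTR in $\nu^+$ than in $\nu^-$, and each follower gets strictly less. By the description of fPO lotteries, a decrease in $\lambda$ would strictly lower every leader's expected CTR and strictly raise every follower's. Each step raises a leader's bid or lowers a follower's. So monotonicity implies that $\lambda$ never decreases.

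If $\lambda<1$ initially, all outcomes are $\le\nu^+$. Up to the perturbation, we then have $V_h\le(c+1)K+2$ and $\mathrm{Alg}_h(J_\ell^{-c})\ge(N-c)/8$. This violates $\rho$-EF$c$.

Hence $\lambda=1$ initially, and therefore also at the final profile. There, up to the perturbation, $V_\ell\le c+Ny_0\le c+1$. Group $h$ holds the first $c+1$ slots, so $\mathrm{Alg}_\ell(J_h^{-c})\ge K$. This again violates $\rho$-EF$c$. Both violations are strict, so they survive for small $\eta$. ∎
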